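# Free and fixed final states decide partial calmness in bilevel optimal control with locally unique lower level solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel optimal control problems whose finite-dimensional lower level depends on the leader's final state. The lower level may be nonconvex. We assume that it has $C^1$ data, satisfies MFCQ, and has a locally unique, inner semicontinuous solution. We show that partial calmness holds for all upper level problems if and only if it holds, for all $C^1$ terminal costs, in just two problems with dynamics $\dot x=u$: one with free and one with fixed final state. Equivalently, the enhanced-value-function-constraint-qualification of Benita and Mehlitz amounts to the weaker qualification of Henrion and Surowiec together with a sharp minimum at one single final state. It is also necessary for their Pontryagin-type conditions to hold with a locally uniform penalty parameter. The proof rests on a dimension-free estimate with a constant of the form $\exp(C\kappa^2)$, and the order $\kappa^2$ is optimal already for linear lower levels.

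**Keywords:** Bilevel programming, Optimal control, Partial calmness, Error bounds, Sharp minima, Lipschitz stability

## 1. Introduction and notations

Benita and Mehlitz [1] investigated the optimistic bilevel optimal control problem

$$
\begin{aligned}
&F_0(x(T),y)+\int_0^T F_1(t,x(t),u(t),y)\,dt\to\min_{x,u,y}\\
&\dot x(t)=F(t,x(t),u(t)),\quad G(t,u(t))\le 0\quad\text{a.e. }t\in[0,T],\\
&x(0)=x_0,\quad H(x(T))=0,\quad y\in\Psi(x(T)),
\end{aligned}\tag{1}
$$

with $x\in W^{1,\infty}$ and $u\in L^\infty$. Here $\Psi(z)\subseteq\mathbb R^k$ is the solution set, for the parameter $z\in\mathbb R^n$, of

$$
f(z,y)\to\min_y,\qquad g(z,y)\le0,\qquad h(z,y)=0. \tag{2}
$$

All functions are continuously differentiable. Let $\Gamma(z)$ be the feasible set and $\varphi(z)$ the optimal value of (2), and put $r(z,y):=f(z,y)-\varphi(z)$. We fix $\hat w=(\hat z,\hat y)\in\operatorname{graph}(\Psi)$ and work under the following assumptions.

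- **(A1)** The Mangasarian-Fromovitz-Constraint-Qualification (MFCQ) w.r.t. $y$ holds for (2) at $\hat w$.
- **(A2)** $\Psi$ is inner semicontinuous at $\hat w$.
- **(A3)** There is a neighbourhood of $\hat y$ which, for every $z$ near $\hat z$, contains at most one point of $\Psi(z)$.

The first two are the lower level assumptions of the maximum principle [1, Theorem 4.1]. That theorem also requires *partial calmness*, a notion due to Ye and Zhu [14]. By [1, Lemma 3.1], it means that a local optimal solution of (1) remains locally optimal when, for some $\rho>0$, the term $\rho\,r(x(T),y)$ is added to the cost and $\Psi$ is replaced by $\Gamma$.

Two error bounds are used to obtain partial calmness. The value-function-constraint-qualification (VFCQ) of Henrion and Surowiec [6] bounds the distance of $(z,y)$ to $\operatorname{graph}(\Psi)$ by a multiple of $r(z,y)$. In [1] it is considered too weak for (1) and is replaced by an enhanced version (EVFCQ), which bounds the distance of $y$ to $\Psi(z)$. The reason is that a leader may be unable to correct the final state. A leader with a controllable system and no terminal constraint can correct it in every direction, whereas a leader with a prescribed final state cannot correct it at all. This suggests a question:

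*If partial calmness holds for these two extreme leaders, whatever their cost, does it hold for every leader?*

There is a reason to expect a negative answer. The second leader sees only the single problem (2) with $z=\hat z$, while EVFCQ is uniform in $z$, and sharpness of a minimum is not stable under perturbations. Nevertheless the answer is positive under (A1)–(A3). It is negative without (A3).

Section 2 contains an abstract gradient estimate. In Section 3 we use it to show that VFCQ and calmness of the solution at the one point $\hat z$ imply EVFCQ and Lipschitz continuity of the solution around $\hat z$. We bound the EVFCQ modulus explicitly and prove that, among dimension-free bounds, the exponent has the right order. In Section 4 we answer the question, derive a converse of the maximum principle of [1], and give examples concerning the assumptions.

EVFCQ is a local form of the uniformly weak sharp minimum of [14], and it is studied under the name LUWSMC in [9]. It holds if $f$ is linear and the parameter enters only the right-hand side of linear constraints [9, 14]. It also holds under constant rank type conditions involving the gradients of the objective and the constraints [8, 9]. Gfrerer and Mordukhovich [4, Theorem 3.3] characterize uniform error bounds for smooth constraint systems by subregularity and bounded multipliers at *all* nearby parameters. For certain regularized least-squares problems, uniqueness of solutions implies their Lipschitz continuity [3, 10]. The results below need neither convexity nor rank or second order conditions, and they ask for sharpness at only one parameter. To our knowledge they are new.

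All norms $|\cdot|$ are Euclidean, $\mathbb B$ is the closed unit ball, and gradients are column vectors. We write $\partial$ for Clarke's subdifferential and $\Phi^\circ(z;v)$ for Clarke's directional derivative. We use the following fact [2, Theorem 2.5.1]: if a Lipschitz function $\Phi$ is differentiable on a set $\mathcal D$ of full measure, then $\partial\Phi(z)$ is the convex hull of all limits of $\nabla\Phi(z^l)$ with $\mathcal D\ni z^l\to z$. Proximal, regular and limiting normals are understood as in [12]. Results of [1] are numbered as in its preprint version.

## 2. A dimension-free gradient estimate

For an $n$-dimensional subspace $\mathcal T\subseteq\mathbb R^n\times\mathbb R^k$ we define

$$
\sigma(\mathcal T):=\min\{|a_z| \mid a=(a_z,a_y)\in\mathcal T,\ |a|=1\}.
$$

This number is positive if and only if $\mathcal T$ is the graph of a matrix $A$, and then it equals $(1+\|A\|^2)^{-1/2}$.

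**Lemma 2.1.**
There is a unit vector $e\in\mathbb R^n$ such that every $a=(a_z,a_y)\in\mathbb R^n\times\mathbb R^k$ satisfies

$$
\sigma(\mathcal T)|a|\le|a_z|+2\operatorname{dist}(a,\mathcal T),\qquad
|\langle e,a_z\rangle|\le\sigma(\mathcal T)|a|+\operatorname{dist}(a,\mathcal T).\tag{3}
$$

**Proof:**
The number $\sigma(\mathcal T)$ is the smallest singular value of the map $\mathcal T\ni a\mapsto a_z\in\mathbb R^n$. Let $e$ be a corresponding left singular vector. Then $\sigma(\mathcal T)|a|\le|a_z|$ and $|\langle e,a_z\rangle|\le\sigma(\mathcal T)|a|$ hold on $\mathcal T$. For general $a$, apply these inequalities to its orthogonal projection onto $\mathcal T$. $\square$

The next theorem states that a graph of bounded oscillation cannot be steep anywhere if its deviation from a plane is controlled by the first order remainder of a Lipschitz function. The proof moves from one steep point to another and increases the squared norm of a gradient each time. This iteration resembles the classical argument that bounded subsets of a Hilbert space contain no long trees, cf. [7].

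**Theorem 2.1.**
Let $\kappa,\chi\ge1$, $\theta:=e^{-18\kappa^2}/\chi$ and $0<\varepsilon\le\theta/(128\kappa^2)$. Let $U$ be the open ball with centre $\hat z$ and radius $R$, and let $\Phi\colon U\to\mathbb R$ be $\kappa$-Lipschitz. Let $\omega(z)=(z,\psi(z))$ be continuous on $U$ with $|\omega(z)-\omega(\hat z)|\le\chi R$. Suppose that at each point $z$ of a set $\mathcal D\subseteq U$ of full measure, $\Phi$ is differentiable and there is an $n$-dimensional subspace $\mathcal T(z)$ with

$$
\forall z'\in U\colon\quad \operatorname{dist}\big(\omega(z')-\omega(z),\mathcal T(z)\big)\le B(z',z)+\varepsilon|\omega(z')-\omega(z)|,\tag{4}
$$

where $B(z',z):=\Phi(z')-\Phi(z)-\langle\nabla\Phi(z),z'-z\rangle$.

Then $\sigma(\mathcal T(z))>\theta$ for all $z\in\mathcal D$ with $|z-\hat z|<R/2$. Moreover, $\omega$ is Lipschitz continuous near $\hat z$.

**Proof:**
Write $\sigma(z):=\sigma(\mathcal T(z))$ and $s(z):=\max\{\sigma(z),\theta\}$. For $z\in\mathcal D$ and $z'\in U$, (3) and (4) give

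$$
(\sigma(z)-2\varepsilon)|\omega(z')-\omega(z)|\le|z'-z|+2B(z',z)\le(1+4\kappa)|z'-z|.\tag{5}
$$

Since $\mathcal D$ is dense, the second assertion follows from the first.

*Claim.* Let $z\in\mathcal D$, and let the closed ball of radius $14\kappa\chi R\,s(z)$ around $z$ lie in $U$. Then this ball contains a point $z^*\in\mathcal D$ with

$$
\gamma:=|\nabla\Phi(z^*)|^2-|\nabla\Phi(z)|^2>\tfrac15,\qquad s(z^*)\le e^{12\gamma}s(z).
$$

Put $\xi:=\nabla\Phi(z)$ and $s:=s(z)$, and let $e$ be the vector from Lemma 2.1 for $\mathcal T(z)$. We follow two rays with directions $v_\pm:=\xi\pm\frac12e$, where $|v_\pm|\le\frac32\kappa$. For $0\le t\le9\chi Rs$ the points $z_\pm:=z+tv_\pm$ belong to the ball. Define

$$
b_\pm(t):=B(z_\pm,z),\qquad a_\pm:=\omega(z_\pm)-\omega(z),\qquad a:=a_+-a_-.
$$

Note that $a_z=te$. Suppose that both $b_\pm(t)\le t/4$. The second inequality in (3), the subadditivity of $\operatorname{dist}(\cdot,\mathcal T(z))$ and (4) yield

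$$
\tfrac t2\le s|a|+\varepsilon(|a_+|+|a_-|).\tag{6}
$$

The right-hand side is at most $4\chi Rs$, so $t\le8\chi Rs$. The functions $b_\pm$ are continuous and satisfy $b_\pm(t)=o(t)$. Hence there is a smallest $t>0$ with $\max\{b_+(t),b_-(t)\}=t/4$. We fix this $t$. It satisfies (6) and $t\le 8\chi Rs$. After replacing $e$ by $-e$ if necessary, we have $b_+(t)=t/4$.

Since $b_+(\tau)<\tau/4$ for $0<\tau<t$, we obtain $\Phi^\circ(z_+;v_+)\ge\langle\xi,v_+\rangle+\frac14$. Consequently there are points $z^l\in\mathcal D$ converging to $z_+$ such that

$$
\nabla\Phi(z^l)\to\xi',\qquad\sigma(z^l)\to\sigma',\qquad\langle\xi'-\xi,v_+\rangle\ge\tfrac14.
$$

With $\delta:=|\xi'-\xi|$ we compute

$$
\gamma':=|\xi'|^2-|\xi|^2=2\langle\xi'-\xi,v_+\rangle-\langle\xi'-\xi,e\rangle+\delta^2\ge\tfrac14+(\delta-\tfrac12)^2.\tag{7}
$$

Next we show

$$
\max\{\sigma',\theta\}\le9(1+2\delta)s.\tag{8}
$$

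We may assume $\sigma'>\theta$, so that $\sigma'-2\varepsilon\ge\sigma'/2$. Observe that

$$
B(z_-,z^l)\to b_-(t)-b_+(t)+t\langle\xi'-\xi,e\rangle\le t\delta.
$$

We apply (5) at $z^l$, once with $z'=z_-$ and once with $z'=z$, and pass to the limit:

$$
|a|\le\frac{2t(1+2\delta)}{\sigma'},\qquad|a_+|\le\frac{2(1+4\kappa)\,t|v_+|}{\theta}\le\frac{16\kappa^2t}{\theta}.
$$

In particular $2\varepsilon|a_+|\le t/4$. Since $|a_-|\le|a|+|a_+|$, (6) gives $t/4\le(s+\varepsilon)|a|$. Therefore $\sigma'\le8(s+\varepsilon)(1+2\delta)$, and (8) follows.

Finally, by (7),

$$
\ln\big(9(1+2\delta)\big)\le\ln18+(\delta-\tfrac12)<3+12(\delta-\tfrac12)^2\le12\gamma'.
$$

Thus $z^*:=z^l$ satisfies the claim for large $l$.

Now suppose that some $z_0\in\mathcal D$ satisfies $|z_0-\hat z|<R/2$ and $\sigma(z_0)\le\theta$. We apply the claim repeatedly to obtain points $z_1,z_2,\dots$. The increments $\gamma$ telescope, so

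$$
s(z_j)\le e^{12\kappa^2}\theta=e^{-6\kappa^2}/\chi .
$$

Each ball therefore has radius at most $14\kappa e^{-6\kappa^2}R$. Let $J:=\lfloor5\kappa^2\rfloor+1\le6\kappa^2$. The first $J$ radii add up to at most $84\kappa^3e^{-6\kappa^2}R<R/2$, so the claim can indeed be applied $J$ times. But then $|\nabla\Phi(z_J)|^2>J/5>\kappa^2$, a contradiction. $\square$

## 3. The value-function-constraint-qualification and its enhancement

Throughout this section (A1)–(A3) are in force. Let $\mathcal L(w,\lambda,\mu):=f(w)+\lambda^\top g(w)+\mu^\top h(w)$ with $w=(z,y)$. For $z$ near $\hat z$, let $\psi(z)$ be the unique solution of (2) near $\hat y$, and put $\omega(z):=(z,\psi(z))$. We define the convex sets

$$
\begin{aligned}
K(z)&:=\{\nabla_w\mathcal L(\omega(z),\lambda,\mu)\mid\lambda\ge0,\ \lambda^\top g(\omega(z))=0,\ \mu\text{ arbitrary}\},\\
P(z)&:=\{\xi\in\mathbb R^n\mid(\xi,0)\in K(z)\},\\
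E(z)&:=\{\eta\in\mathbb R^k\mid\exists\xi\colon(\xi,\eta)\in K(z)\}.
\end{aligned}
$$

The following lemma collects standard consequences of the assumptions.

**Lemma 3.1.**
There is an open ball $V$ around $\hat z$ with the following properties.

(i) $\psi$ is continuous and $\varphi$ is locally Lipschitz on $V$, MFCQ holds at $\omega(z)$, and $\emptyset\ne\partial\varphi(z)\subseteq P(z)$ for $z\in V$.

(ii) If $\eta$ stays bounded, then the multipliers representing $(\xi,\eta)\in K(z)$ stay bounded, uniformly in $z\in V$. In particular $P$ is bounded, and $K$, $P$ and $E$ have closed graphs over $V$.

(iii) For all $\varepsilon,c>0$ there is a neighbourhood of $\hat w$ such that

$$
f(w')-\varphi(z)\ge\langle(\xi,\eta),w'-\omega(z)\rangle-\varepsilon|w'-\omega(z)|\tag{9}
$$

whenever $\omega(z)$ and $w'\in\operatorname{graph}(\Gamma)$ lie in it, $(\xi,\eta)\in K(z)$ and $|\eta|\le c$.

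**Proof:**
Choose $V$ and a closed ball $W$ around $\hat y$ such that MFCQ holds at all feasible points of $\operatorname{cl}(V)\times W$, and such that $\Psi(z)\cap W=\{\psi(z)\}\subseteq\operatorname{int}(W)$ for $z\in V$.

Let $z^l\to z\in V$ and $\psi(z^l)\to y$. By MFCQ there are $y^l\in\Gamma(z^l)$ with $y^l\to\psi(z)$. Hence $f(z,y)\le\varphi(z)$, and $y=\psi(z)$. So $\psi$ is continuous. The rest of (i) is the usual subdifferential estimate under MFCQ and inner semicontinuity [1, Lemma 4.2].

An unbounded sequence of multipliers in (ii) would, after normalization, contradict MFCQ at some point of $\operatorname{cl}(V)\times W$. For (iii), use $f(w')\ge\mathcal L(w',\lambda,\mu)$, $\varphi(z)=\mathcal L(\omega(z),\lambda,\mu)$, statement (ii), and the continuity of the gradients. $\square$

Since $\varphi$ is continuous, the calmness conditions of [6] and [1, Definition 3.3] can be written as error bounds.

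**Definition 3.1.** (VFCQ, EVFCQ, sharp minimum)
Let $L_V$ and $L_E$ be the infima of all $L>0$ for which

$$
\operatorname{dist}\big((z,y),\operatorname{graph}(\Psi)\big)\le L\,r(z,y)\qquad\text{and}\qquad\operatorname{dist}(y,\Psi(z))\le L\,r(z,y),
$$

respectively, hold for all $(z,y)\in\operatorname{graph}(\Gamma)$ near $\hat w$. VFCQ holds at $\hat w$ if $L_V<\infty$, and EVFCQ holds at $\hat w$ if $L_E<\infty$. We call $\hat y$ *sharp* if there is $c>0$ with $r(\hat z,y)\ge c|y-\hat y|$ for all $y\in\Gamma(\hat z)$ near $\hat y$.

Clearly EVFCQ implies both VFCQ and sharpness. We also need the quantities

$$
D:=\operatorname{diam}P(\hat z),\qquad\chi:=\limsup_{z\to\hat z}\frac{|\omega(z)-\hat w|}{|z-\hat z|}\in[1,\infty].
$$

Thus $\chi<\infty$ means that $\psi$ is calm at $\hat z$. For $C^2$ data this holds, for instance, if the second order sufficient condition is satisfied for all multipliers [11]. It also follows from sharpness.

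**Lemma 3.2.**
The following statements are equivalent, and they imply $\chi<\infty$.

(i) $\hat y$ is sharp.

(ii) For every $\eta\in\mathbb R^k$ there is $\rho>0$ such that $\hat y$ locally minimizes $\rho f(\hat z,\cdot)-\langle\eta,\cdot\rangle$ on $\Gamma(\hat z)$.

(iii) For every $\eta\in\mathbb R^k$ there is $\rho>0$ with $\eta\in\rho E(\hat z)$.

(iv) $0\in\operatorname{int}(E(\hat z))$.

**Proof:**
Statement (i) clearly implies (ii). The KKT conditions give (iii), and the convexity of $E(\hat z)\ni0$ gives (iv).

Now let $c\mathbb B\subseteq E(\hat z)$ with $c>0$. For $w'=(z',y')\in\operatorname{graph}(\Gamma)$ near $\hat w$, choose $(\xi,\eta)\in K(\hat z)$ with $|\eta|=c$ and $\langle\eta,y'-\hat y\rangle=c|y'-\hat y|$. By Lemma 3.1(ii) and (9) with $\varepsilon=c/2$, there is a constant $C$ such that

$$
f(w')-\varphi(\hat z)\ge\tfrac c2|y'-\hat y|-C|z'-\hat z|.
$$

Taking $z'=\hat z$ gives (i). Taking $w'=\omega(z')$ gives $\chi<\infty$, since $\varphi$ is Lipschitz. $\square$

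We shall use VFCQ only through a first order consequence. For $L>0$ consider the condition

**(N$_L$)** For all $z$ near $\hat z$, every proximal normal $\nu$ to $\operatorname{graph}(\Psi)$ at $\omega(z)$ with $|\nu|\le1$ satisfies $\nu\in L\,(K(z)-P(z)\times\{0\})$.

**Lemma 3.3.**
If $L>L_V$, then (N$_L$) holds.

**Proof:**
Let $\nu$ be such a normal at $w=\omega(z)$. Then $\langle\nu,w''-w\rangle\le c|w''-w|^2$ for some $c>0$ and all $w''\in\operatorname{graph}(\Psi)$ near $w$. For $w'\in\operatorname{graph}(\Gamma)$ near $w$, let $w''$ be a nearest point of $\operatorname{graph}(\Psi)$. Then

$$
\langle\nu,w'-w\rangle\le|w'-w''|+c|w''-w|^2\le L\,r(w')+4c|w'-w|^2 .
$$

Hence $w$ locally minimizes $Lr-\langle\nu,\cdot\rangle+4c|\cdot-w|^2$ on $\operatorname{graph}(\Gamma)$. Clarke's multiplier rule [2, Theorem 6.1.1], MFCQ and $\partial\varphi(z)\subseteq P(z)$ give the assertion. $\square$

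The next lemma is the essential use of uniqueness. It provides normals with both signs at almost every final state, although $\psi$ is so far only known to be continuous.

**Lemma 3.4.**
Let (N$_L$) hold on $V$. Then for every $z$ in a set $\mathcal D\subseteq V$ of full measure, $\varphi$ is differentiable at $z$ and there is a $k$-dimensional subspace $N(z)$ with

$$
(\nabla\varphi(z),0)+\tfrac1L\big(N(z)\cap\mathbb B\big)\subseteq K(z).\tag{10}
$$

**Proof:**
Limiting normals, and in particular regular normals, are limits of proximal normals [12, Exercise 6.18]. By Lemma 3.1(ii), condition (N$_L$) extends to them. Let $S(z)$ be the span of the gradients w.r.t. $w$ of all constraints active at $\omega(z)$, including the equalities. Then $K(z)-K(z)\subseteq S(z)$. So all limiting normals to $\operatorname{graph}(\Psi)$ at $\omega(z)$ lie in $S(z)$.

We first show that for every $z\in V$ there is a $k$-dimensional subspace $N(z)$ with

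$$
N(z)\cap\mathbb B\subseteq L\,(K(z)-P(z)\times\{0\}).\tag{11}
$$

Let $O\subseteq V$ be open and nonempty. Near a point of $O$ where the number of active inequalities is minimal, the active set is constant. In this smaller open set choose $z$ with maximal $d:=\dim S(z)$. Select $d$ active constraints whose gradients span $S(z)$. Their common zeros near $\omega(z)$ form a $C^1$ manifold $\mathcal M$ of codimension $d$. For $z'$ near $z$, this manifold contains $\omega(z')$ and has the normal space $S(z')$ there.

Suppose that $\mathcal M$ contains points outside $\operatorname{graph}(\Psi)$ arbitrarily close to $\omega(z)$. Flatten $\mathcal M$ by a $C^1$ change of coordinates and project such a point onto the graph, which is locally closed. Transforming back [12, Exercise 6.7], we obtain a regular normal to $\operatorname{graph}(\Psi)$ at some $\omega(z')$ which is not orthogonal to $\mathcal M$. This normal does not lie in $S(z')$, which is impossible.

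Hence $\mathcal M$ coincides with the graph of $\psi$ near $\omega(z)$, and so it is locally homeomorphic to $\mathbb R^n$. Therefore $d=k$, the normal cone to the graph at $\omega(z)$ is $S(z)$, and (11) holds with $N(z)=S(z)$. We have shown (11) on a dense subset of $V$. By Lemma 3.1(ii) and the compactness of the set of $k$-dimensional subspaces, it holds on all of $V$. In particular $\dim S(z)\ge k$ everywhere.

For a family $I$ of at least $k$ constraint functions, let $\mathcal M_I$ be the set of points where they vanish and have linearly independent gradients. This is a $C^1$ manifold of dimension at most $n$. By Sard's theorem [13], which needs only $C^1$ regularity in these dimensions, the critical values of the projection $\mathcal M_I\ni(z,y)\mapsto z$ form a null set. Let $\mathcal D$ be the complement in $V$ of these finitely many null sets.

Suppose that $P(z)$ contains two points $\xi\ne\xi'$. Choose a family $I$ of active constraints whose gradients form a basis of $S(z)$. Then $(\xi-\xi',0)$ is normal to $\mathcal M_I$ at $\omega(z)$, so $z$ is a critical value.

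Thus, for $z\in\mathcal D$, the set $P(z)=\partial\varphi(z)$ is a singleton, and $\varphi$ is differentiable at $z$ [2, Proposition 2.2.4]. Now (11) becomes (10). $\square$

We can now pass from one final state to a whole neighbourhood.

**Theorem 3.1.**
Assume (A1)–(A3) and $\chi<\infty$. If (N$_L$) holds, then $\psi$ is Lipschitz continuous near $\hat z$, and $L_E\le\chi L\exp(18\max\{1,LD\}^2)$. In particular, VFCQ implies EVFCQ with

$$
L_E\le\chi\,L_V\exp\!\big(18\max\{1,L_VD\}^2\big).\tag{12}
$$

**Proof:**
Fix $\kappa>\max\{1,LD\}$, $\chi'>\chi$ and $\xi_0\in P(\hat z)$, and put $\theta:=e^{-18\kappa^2}/\chi'$. We check the assumptions of Theorem 2.1, with $\chi'$ in place of $\chi$, on a ball $U$ of small radius $R$.

Since $P$ is upper semicontinuous and contains $\partial\varphi$, the function $\Phi(z):=L(\varphi(z)-\langle\xi_0,z\rangle)$ is $\kappa$-Lipschitz on $U$. Moreover, $|\omega(z)-\hat w|\le\chi'R$ on $U$.

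For $z\in\mathcal D\cap U$ put $\mathcal T(z):=N(z)^\perp$. Insert the vectors from (10) into (9) with $w'=\omega(z')$, multiply by $L$, and take the supremum over $N(z)\cap\mathbb B$. This gives (4), with $\varepsilon$ as small as we like if $R$ is small.

Consequently $\psi$ is Lipschitz near $\hat z$, and $\sigma(\mathcal T(z))>\theta$ for all $z\in\mathcal D$ near $\hat z$. For such $z$ the space $\mathcal T(z)$ is the graph of a matrix $A$, and

$$
N(z)=\{(-A^\top\eta,\eta)\mid\eta\in\mathbb R^k\},\qquad|(-A^\top\eta,\eta)|\le|\eta|/\theta .
$$

By (10) we have $(\theta/L)\mathbb B\subseteq E(z)$. Since $E$ has a closed graph, this inclusion holds for all $z$ near $\hat z$.

Finally, apply (9) with $w'=(z,y)$ and $\eta$ pointing in the direction $y-\psi(z)$. For every $\varepsilon>0$ we obtain

$$
r(z,y)\ge(\theta/L-\varepsilon)\,|y-\psi(z)|\qquad\text{for all }(z,y)\in\operatorname{graph}(\Gamma)\text{ near }\hat w .
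$$

Hence $L_E\le L/\theta$. Let $\kappa$ and $\chi'$ decrease to their lower bounds. For (12), use Lemma 3.3 and let $L\downarrow L_V$. $\square$

We have not tried to optimize the number 18. The square in the exponent, however, cannot be avoided in a dimension-free bound. This is so even for fully linear lower levels, where EVFCQ is known to hold.

**Theorem 3.2.**
For each $n\ge3$ there is a problem (2) with $k=2$ and linear functions $f,g$ which satisfies (A1)–(A3) at $\hat w=0$ and

$$
L_V\le77,\qquad\chi\le2,\qquad D\le4\sqrt n,\qquad L_E\ge4^{n-2}.
$$

Consequently, suppose that $L_E\le\chi L_V\,C(L_VD)$ holds for all linear problems satisfying (A1)–(A3), in all dimensions, with a nondecreasing function $C$. Then $\liminf_{\kappa\to\infty}\kappa^{-2}\ln C(\kappa)>0$.

**Proof:**
Put $N:=n-2$, $z=(z_0,\dots,z_N,\zeta)$ and $c_j:=4^jz_j$. Define

$$
d_0:=\zeta,\qquad d_j:=\tfrac14\big(d_{j-1}-2|c_j-c_{j-1}|\big)\quad(1\le j<N),\qquad d_N:=0,
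$$

$$
\Theta(z,t):=\sum_{j=0}^N4^{-j}\max\{|t-c_j|-d_j,\,0\}.
$$

The functions $d_j$ are concave, piecewise linear and positively homogeneous. Hence $\Theta$ is the maximum of finitely many linear forms $\langle\alpha_i,z\rangle+\beta_it$.

A unit change of $c_i$ leaves $d_j$ unchanged for $j<i$. It changes $d_i$ by at most $\frac12$, and $d_j$ by at most $1$ for $j>i$. A unit change of $\zeta$ changes each $d_j$ by at most $1$. So $\Theta$ is 2-Lipschitz in each coordinate of $z$, and therefore $M$-Lipschitz in $z$ with $M:=2\sqrt n$. In particular $|\alpha_i|\le M$.

We consider the linear program

$$
My_2\to\min_y,\qquad\langle\alpha_i,z\rangle+\beta_iy_1\le My_2\quad\text{for all }i .
$$

MFCQ holds with the direction $(0,1)$, and $\varphi(z)=\min_t\Theta(z,t)$ is $M$-Lipschitz. The set $P(0)$ lies in the convex hull of the $\alpha_i$, so $D\le4\sqrt n$.

*The solution.* Let $I_j:=\{t\mid|t-c_j|\le\max\{d_j,0\}\}$, and let $\Pi_j$ be the projection onto $I_j$. Up to a term independent of $t$, we have $\Theta(z,t)=\sum_j4^{-j}\operatorname{dist}(t,I_j)$.

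Let $\ell$ be the first index with $d_\ell\le0$. For $1\le j<\ell$ we have $|c_j-c_{j-1}|+d_j\le d_{j-1}/2$, so $I_j$ lies in the middle half of $I_{j-1}$. Define

$$
t_j(z):=\Pi_j(\Pi_{j+1}(\cdots\Pi_N(c_N))),\qquad t^*:=t_0(z).
$$

If $\ell=0$, then $t^*=c_0$. Otherwise $t^*=\Pi_{\ell-1}(c_\ell)=t_j(z)$ for all $j<\ell$.

For $t>t^*$, let $i(t)$ be the first index with $t\notin I_{i(t)}$. By the description of $t^*$, we have $i(t)\le\ell$, and $t$ lies to the right of $I_{i(t)}$. The right derivative of $\Theta(z,\cdot)$ at $t$ is therefore at least

$$
4^{-i(t)}-\sum_{j>i(t)}4^{-j}\ge\tfrac23\,4^{-i(t)}.\tag{13}
$$

The case $t<t^*$ is symmetric. Thus $\Psi(z)=\{(t_0(z),\varphi(z)/M)\}$, and (A2) and (A3) hold. From $t^*\in I_0$ we get $|t^*|\le\sqrt2|z|$, and hence $\chi\le2$.

*The bound on $L_V$.* Let $t>t^*$, the other case being symmetric, and put $j:=\min\{i(t),\max\{\ell-1,0\}\}$. Then $t_j(z)=t^*$, and $t\in I_i$ for all $i<j$.

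If $j\ge\ell-1$, then $i(t')\le j+1$ for all $t'\in(t^*,t)$. If $j\le\ell-2$, then $t>c_j+d_j$ and $t^*\in I_{j+1}\subseteq[c_j-d_j/2,\,c_j+d_j/2]$. In that case $i(t')\le j+1$ on at least one third of $(t^*,t)$. In both cases (13) yields

$$
\Theta(z,t)-\varphi(z)\ge\tfrac1{18}\,4^{-j}(t-t^*).\tag{14}
$$

Let $z(\delta)$ arise from $z$ by increasing $c_j,\dots,c_N$ by $\delta\ge0$. The intervals $I_i$ with $i<j$ do not change. For $i\ge j$, the number $d_i$ changes by at most $\delta/2$, so both endpoints of $I_i$ increase by at least $\delta/2$. A projection onto an interval is nondecreasing in its argument and in both endpoints, and it commutes with translations. Hence $t_j(z(\delta))\ge t^*+\delta/2$.

By continuity there is $\delta\le2(t-t^*)$ with $t_j(z(\delta))=t$. The point $z':=z(\delta)$ then satisfies $t_0(z')=t$, and by (14),

$$
|z'-z|\le\sqrt{16/15}\;4^{-j}\delta\le38\,(\Theta(z,t)-\varphi(z)).
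$$

Now let $(z,y)$ be feasible. Take $t=y_1$, with $z':=z$ if $t=t^*$, and note that $r(z,y)\ge\Theta(z,t)-\varphi(z)$. The point $(z',y_1,\varphi(z')/M)$ lies in $\operatorname{graph}(\Psi)$. Its distance from $(z,y)$ is at most $2|z'-z|+r(z,y)/M\le77\,r(z,y)$.

*The bound on $L_E$.* For $z=(0,\dots,0,\zeta)$ with $\zeta>0$, we have $\Psi(z)=\{0\}$ and $\Theta(z,t)=4^{-N}|t|$ for small $|t|$. The feasible points $y=(t,\Theta(z,t)/M)$ show that $L_E\ge4^N$.

The last assertion follows from $C(308\sqrt n)\ge4^{n-2}/154$. $\square$

## 4. Partial calmness and a converse of the Linearized Pontryagin Maximum Principle

We now introduce the two extreme leaders.

**Definition 4.1.** (Free and pinned problem)
For $z$ near $\hat z$ and a continuously differentiable function $F_0$, the *free problem* is

$$
F_0(x(1),y)\to\min_{x,u,y},\qquad\dot x=u,\qquad x(0)=z,\qquad y\in\Psi(x(1)).
$$

The *pinned problem* has the additional constraint $x(1)=z$. The *resting point* of both problems is $x\equiv z$, $u\equiv0$, $y=\psi(z)$.

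In both problems the resting point is upper level regular in the sense of [1, Definition 4.1]. By (A3), it is always locally optimal for the pinned problem. Small constant controls reach all nearby final states. Hence the resting point is locally optimal for the free problem if and only if $\omega(z)$ locally minimizes $F_0$ on $\operatorname{graph}(\Psi)$.

At the resting point, the conditions of [1, Theorem 4.1] force the adjoint state to vanish. What remains is the following system, evaluated at $\omega(z)$:

$$
\begin{aligned}
\nabla_zF_0+\nabla_z\big[(\lambda_1-\rho\lambda_2)^\top g+(\mu_1-\rho\mu_2)^\top h\big]+\beta&=0,\\
\nabla_yF_0+\nabla_y\big[\rho f+\lambda_1^\top g+\mu_1^\top h\big]&=0,\\
\nabla_y\big[f+\lambda_2^\top g+\mu_2^\top h\big]&=0,\\
\lambda_1,\lambda_2\ge0,\quad\lambda_1^\top g=\lambda_2^\top g=0,\quad\rho&>0.
\end{aligned}\tag{15}
$$

Here $\beta$ is the multiplier of the terminal constraint, and $\beta=0$ in the free problem. For given $\rho$, system (15) is solvable if and only if

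$$
-\nabla F_0\in\rho\,(K(z)-P(z)\times\{0\})\quad\text{(free)},\qquad-\nabla_yF_0\in\rho\,E(z)\quad\text{(pinned)}.\tag{16}
$$

We are ready to state the main result.

**Theorem 4.1.**
Under (A1)–(A3) the following statements are equivalent.

(i) EVFCQ holds at $\hat w$.

(ii) VFCQ holds at $\hat w$, and $\hat y$ is sharp.

(iii) VFCQ holds at $\hat w$, and $\psi$ is calm at $\hat z$.

(iv) For every upper level problem (1), partial calmness holds at each local optimal solution $(\hat x,\hat u,\hat y)$ with $\hat x(T)=\hat z$.

(v) For $z=\hat z$ and every $C^1$ cost $F_0$, each of the free and the pinned problem is partially calm at the resting point whenever that point is locally optimal for it.

(vi) Both of the following hold.

- (a) There is $L>0$ such that, for all $z$ near $\hat z$, system (15) for the free problem is solvable with $\rho=L$ whenever $F_0$ is quadratic, $|\nabla F_0(\omega(z))|\le1$, and the resting point is locally optimal.
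- (b) For $z=\hat z$ and every linear $F_0$, system (15) for the pinned problem is solvable.

If these statements hold, then $\psi$ is Lipschitz continuous near $\hat z$, and (12) is valid.

**Proof:**
(i) $\Rightarrow$ (iv) is [1, Lemma 3.2], and (iv) $\Rightarrow$ (v) is trivial.

(v) $\Rightarrow$ (ii). Partial calmness of the pinned problem for all linear costs gives statement (ii) of Lemma 3.2. So $\hat y$ is sharp.

Suppose that VFCQ fails. We construct a cost which detects this, in the spirit of Gould and Tolle [5]. There are points $w_l=(z_l,y_l)\in\operatorname{graph}(\Gamma)$ converging to $\hat w$ with

$$
\delta_l:=\operatorname{dist}(w_l,\operatorname{graph}(\Psi))>l^2r(w_l).
$$

After passing to a subsequence, we may assume $|w_{l+1}-\hat w|<\frac14|w_l-\hat w|$. Since $\delta_l\le|w_l-\hat w|$, the balls $w_l+\frac12\delta_l\mathbb B$ are pairwise disjoint. Take a smooth function $b$ supported in $\frac12\mathbb B$ with $b(0)=1$, and put

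$$
F_0(w):=-\sum_{l\ge1}\frac{\delta_l}{l}\,b\Big(\frac{w-w_l}{\delta_l}\Big).
$$

On the $l$-th ball we have $|\nabla F_0|=O(1/l)$ and $|F_0(w)|=O(|w-\hat w|/l)$. Hence $F_0$ is continuously differentiable. It vanishes on $\operatorname{graph}(\Psi)$, so the resting point is optimal for the free problem.

The controls $u_l\equiv z_l-\hat z$, together with $y_l$, give feasible points of the penalized problem which converge to the resting point. For any fixed $\rho$, their cost satisfies

$$
F_0(w_l)+\rho\,r(w_l)\le\delta_l\Big(\frac{\rho}{l^2}-\frac1l\Big)<0\qquad\text{for large }l .
$$

This contradicts (v).

(ii) $\Rightarrow$ (vi) $\Rightarrow$ (i). The proximal normals to $\operatorname{graph}(\Psi)$ at $\omega(z)$ are exactly the vectors $-\nabla F_0(\omega(z))$, where $F_0$ is quadratic and has a local minimum on the graph at $\omega(z)$. By (16), statement (a) therefore says that (N$_L$) holds for some $L$. By (16) and Lemma 3.2, statement (b) says that $\hat y$ is sharp. Hence (ii) implies (vi) by Lemma 3.3. In turn, (vi) implies (i) by Lemma 3.2 and Theorem 3.1.

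Finally, (ii) $\Rightarrow$ (iii) follows from Lemma 3.2. The implication (iii) $\Rightarrow$ (i) and the last assertion follow from Theorem 3.1. $\square$

The implication (vi) $\Rightarrow$ (i) is the announced converse. Under (A1)–(A3), no lower level condition weaker than EVFCQ can deliver the conditions of [1, Theorem 4.1] with a locally uniform $\rho$, even for the two problems above.

If the follower solves a convex problem, one leader is enough. No convexity in the final state is required.

**Corollary 4.1.**
Assume (A1)–(A3). Let $f$ and the components of $g$ be convex in $y$, and let $h$ be affine in $y$. Then VFCQ and EVFCQ are equivalent at $\hat w$, and the pinned problem may be deleted from statements (v) and (vi) of Theorem 4.1.

**Proof:**
By the preceding proof, each of the weakened statements implies (N$_L$) for some $L$. So it suffices to derive sharpness from (N$_L$).

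Let $\xi\in P(\hat z)$, with multiplier $(\lambda,\mu)$. Then $\hat y$ minimizes $\mathcal L(\hat z,\cdot,\lambda,\mu)$. Since $\psi$ is continuous,

$$
\varphi(z)\ge\mathcal L(z,\psi(z),\lambda,\mu)\ge\varphi(\hat z)+\langle\xi,z-\hat z\rangle+o(|z-\hat z|).
$$

Hence $P(\hat z)=\partial\varphi(\hat z)$.

Let $\xi$ be an extreme point of this compact convex set. It is a limit of gradients $\nabla\varphi(z^l)$ with $\mathcal D\ni z^l\to\hat z$. Passing to the limit in (10) gives a $k$-dimensional subspace $N$ with $(\xi,0)+\frac1L(N\cap\mathbb B)\subseteq K(\hat z)$. Since $\xi$ is extreme, $N$ contains no vector $(e,0)$ with $e\ne0$. So $N$ projects onto $\mathbb R^k$, and $0\in\operatorname{int}(E(\hat z))$. Lemma 3.2 completes the proof. $\square$

We close with three examples, all at $\hat w=0$. In each of them MFCQ holds with the direction $(0,1)$.

In [1, Example 3.1], VFCQ is separated from EVFCQ at a point where (A2) fails. The first example shows that VFCQ is too weak for (1) even when all other assumptions of [1, Theorem 4.1] hold. It also shows that convexity cannot be dropped from Corollary 4.1.

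**Example 4.1.**
Consider

$$
y_2\to\min_y,\qquad\pm(z-y_1^3)\le y_2 .
$$

We have $\Psi(z)=\{(\sqrt[3]z,0)\}$ and $r=y_2$, so (A1)–(A3) hold. Every feasible point $(z,y_1,y_2)$ lies within $\sqrt2\,y_2$ of $(y_1^3,y_1,0)\in\operatorname{graph}(\Psi)$. Hence VFCQ holds. For the pinned problem with $z=0$ and $F_0=y_1$, however, the first component of the second equation in (15) reads $1=0$.

The second example shows that the pinned problem alone does not suffice either.

**Example 4.2.**
Consider

$$
y_2\to\min_y,\qquad\pm y_1-z^2\le y_2,\qquad\pm z^2y_1\le y_2 .
$$

Here $\Psi(z)=\{0\}$ for all $z$, and $\hat y$ is sharp. The feasible point $(\tau,\tau^2,\tau^4)$ has $r=\tau^4$, while its distance from $\operatorname{graph}(\Psi)$ is at least $\tau^2$. So VFCQ fails.

The last example shows that without (A3) the answer to our question is negative, even if the lower level is linear in $y$.

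**Example 4.3.**
Let $n=k=2$ and consider

$$
y_2\to\min_y,\qquad\pm z_1^2y_1\le y_2,\qquad\pm z_2\le y_2 .
$$

Then $\varphi(z)=|z_2|$ and $\Psi(z)=\{y\mid z_1^2|y_1|\le|z_2|=y_2\}$. Assumption (A2) holds because $(0,|z_2|)\in\Psi(z)$.

Given a feasible point, replace $z_2$ by the nearer of the two numbers $\pm y_2$. This leads to a point of $\operatorname{graph}(\Psi)$ at distance $r(z,y)$, so VFCQ holds. Moreover, $\operatorname{dist}(y,\Psi(0))=r(0,y)$ on $\Gamma(0)$. By the Lipschitz continuity of $F_0$, these two error bounds make the free and the pinned problem partially calm at $(x,u,y)=0$ for every $C^1$ cost for which this point is locally optimal.

Now take the dynamics $\dot x=u$ with $x(0)=0$, the terminal constraint $x_2(1)=0$, and the cost $F_0=z_1y_1$. The cost vanishes at all feasible points, so $(x,u,y)=0$ is optimal. It is also upper level regular. For $u\equiv(\tau,0)$ and $y=(-\tau,\tau^3)$, the penalized cost equals $-\tau^2+\rho\tau^3$, which is negative for small $\tau>0$. Partial calmness therefore fails for this intermediate leader.
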